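\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}

\title{A proximal point algorithm for BEPs without the geometric summability condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the proximal point method with generalized distances for monotone bilevel equilibrium problems in $\R^n$. Its convergence is known under a geometric summability condition, which restricts the growth of the penalty parameter and, for bilinear games, may fail for every choice of parameters. We show that bounded sequences approach the solution set without this condition, and that they converge under a weaker one which can be met in every problem. Our main result removes summability altogether for Bregman distances and for real-analytic or piecewise affine monotone data on a polyhedron. If the upper level is paramonotone, or the lower level is a piecewise linear-quadratic program, the whole sequence converges, however slowly and irregularly the penalty parameter tends to infinity. Examples show that the structural hypotheses cannot be dropped.
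\end{abstract}

\section{Introduction}

When a hierarchical organization revises its allocation of tasks period after period, the weight of the leader in each revision results from bargaining, and it has no reason to grow at a prescribed speed. Bento et al. in~\cite{BCLSS} modelled these revisions by a proximal point algorithm, within Soubeyran's variational rationality approach. They proved that the allocation settles down under a hypothesis which asks the weight to grow fast enough. We examine what happens when it merely tends to infinity.

In mathematical terms, let $K\subset\R^n$ be nonempty, closed and convex, let $f,h:K\times K\to\R$ be monotone bifunctions, and put $S=S(f,K):=\{u\in K: f(u,y)\ge0\ \forall y\in K\}$. The bilevel equilibrium problem is
\begin{equation}\label{BEP}
\mathbf{(BEP)}\qquad \mbox{find }\bar x\in S\mbox{ such that }h(\bar x,y)\ge0\quad\forall y\in S.
\end{equation}
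We call $f$ the lower level and $h$ the upper level. The solution set is denoted by $\Omega$ and is \emph{assumed nonempty throughout}. Given a proximal distance $d$, the method of~\cite{BCLSS} computes $x^{k+1}\in K$ such that
\begin{equation}\label{iter}
\varepsilon_kf(x^{k+1},y)+h(x^{k+1},y)+\frac1{\lambda_k}\la\nabla_1d(x^{k+1},x^k),y-x^{k+1}\ra\ge0\qquad\forall y\in K.
\end{equation}
By~\cite[Theorem 5.2]{BCLSS}, $\{x^k\}$ converges to a point of $\Omega$ if $\inf\lambda_k>0$, $\varepsilon_k\to\infty$, and a geometric summability condition $(\mathcal H)$, recalled in Section~3, holds. When the lower level minimizes a squared distance, this condition reads $\sum\lambda_k/\varepsilon_k<\infty$.

The condition comes from Attouch and Czarnecki in~\cite{AC} and Attouch et al. in~\cite{ACP}. Chbani and Riahi in~\cite{CR} used it to remove an assumption on $\|x^{k+1}-x^k\|$ made by Moudafi in~\cite{M}. Balhag et al. in~\cite{BMT} worked with a weaker form based on the Fitzpatrick transform, and dispensed with it when $h$ is strongly monotone. Conditions of this type also underlie the recent theorems on convergence of iterates, or of their averages, by Bo\c t et al. in~\cite{BCCH1,BCH1,BCH2,BCCH2} and Dvurechensky et al. in~\cite{DMSS}. Those papers treat splitting methods and rates in Hilbert spaces, which we do not. For hierarchical minimization, Cabot in~\cite{C} and Solodov in~\cite{So} obtained $\dist(x^k,\Omega)\to0$ without summability, and Attouch et al. in~\cite{ACC} obtained convergence of trajectories from a central path of finite length. For convex programs with explicit constraints, convergence under slowly varying penalties was studied by Baillon and Cominetti in~\cite{BC} and by Cominetti and Courdurier in~\cite{CC}. These last two works are the closest in spirit to our main theorem, but they concern minimization problems.

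We improve~\cite[Theorem 5.2]{BCLSS} in two stages.
\begin{itemize}
\item[i)] Theorem~\ref{general} concerns all the bifunctions and distances of~\cite{BCLSS}. Bounded sequences approach $\Omega$ with no summability and no qualification condition. They converge under a condition $(\mathcal H')$ which follows from $(\mathcal H)$, even from its Fitzpatrick form, and which, unlike $(\mathcal H)$, can be met in every problem. This contains the theorem of~\cite{BCLSS}.
\item[ii)] Theorem~\ref{main}, the main result, gives convergence of the whole sequence for \emph{every} $\varepsilon_k\to\infty$, monotone or not, for Bregman distances and a large class of problems with many solutions. For instance, the lower level may be the variational inequality of any real-analytic monotone map of $\R^n$ on a polyhedron, and the upper level may minimize a real-analytic convex function plus a convex piecewise linear-quadratic one. For such problems, $\inf\lambda_k>0$ is also relaxed to $\sum\lambda_k=\infty$ and $\inf\lambda_k\varepsilon_k>0$. With the Euclidean distance, boundedness of the sequence is part of the conclusion, even if $\Omega$ is unbounded.
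\end{itemize}
The proof of ii) does not sum errors in a Fej\'er inequality. It shows that, near the solution set, the steps are exactly normal to that set (or to a distinguished convex subset) at a nearby point, so that no drift along it can build up.

The paper is arranged as follows. Section~2 describes the model and the proximal distances. Section~3 states the assumptions on the bifunctions and proves the structural lemmas. Section~4 studies the regularized problem. Section~5 contains the convergence theorems, the examples, and the consequences for hierarchical organizations.

\section{Stay and change dynamics and proximal distances}

\subsection{The model in brief}

In~\cite{BCLSS}, a point $x\in K$ is an allocation of tasks. The numbers $f(x,y)$ and $h(x,y)$ are the losses of the leader and of the followers in passing from $x$ to $y$, and $\varepsilon_k$ is the current weight of the leader. The last term of~\eqref{iter} measures resistance to change. Thus~\eqref{iter} says that no further change from $x^{k+1}$ is worthwhile in the current period, and convergence of $\{x^k\}$ means that a routine forms.

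\subsection{Proximal distances}

We write $\Ball(c,\rho)$ for a closed ball and $\Ball=\Ball(0,1)$. The indicator function, normal cone and support function of a convex set $C$ are $\delta_C$, $\Nc_C$ and $\sigma_C$.

Let $X$ be a closed convex set with $K\subset\inte X$. For $y\in\inte X$, the function $d(\cdot,y)$ is convex and $C^1$ on $\inte X$. We assume that there are $D:\inte X\times\inte X\to\R_+$ and $\gamma>0$ such that, for points of $\inte X$:
\begin{description}
\item[(D1)] $D(z,\cdot)$ is continuous and $D(z,z)=0$;
\item[(D2)] $\la z-x,\nabla_1d(x,y)\ra\le D(z,y)-D(z,x)-\gamma D(x,y)$;
\item[(D3)] if $x_j\to x$, $y_j\to y$ and $D(x_j,y_j)\to0$, then $x=y$.
\end{description}
These properties follow from H1, H2, H4 and H7 of~\cite{BCLSS}; see Auslender and Teboulle in~\cite{AT} for examples. We call $d$ a \emph{Bregman distance} if
\[
d(x,y)=D(x,y)=\phi(x)-\phi(y)-\la\nabla\phi(y),x-y\ra
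\]
with $\phi$ strictly convex and $C^1$ on $\inte X$. Then (D1)--(D3) hold, and (D2) is an identity with $\gamma=1$. The \emph{Euclidean} case is $X=\R^n$, $\phi=\frac12\|\cdot\|^2$.

\begin{lemma}\label{dist}
Let $C\subset\inte X$ be compact.
\begin{description}
\item[(a)] For each $\eta>0$ there is $\tau>0$ such that $x,y\in C$ and $D(x,y)<\tau$ imply $\|x-y\|<\eta$.
\item[(b)] There is $L$ such that $\|\nabla_1d(x,y)\|\le L$ and $\gamma D(x,y)\le L\|x-y\|$ for $x,y\in C$.
\end{description}
\end{lemma}
\begin{proof}
Item (a) follows from (D3) and compactness. For (b), choose $\rho>0$ and a finite set $Y\subset\inte X$ with $C+\rho\Ball\subset\conv Y$. Let $L_0$ be the maximum of $D$ on $Y\times C$. By (D2), $\la z-x,\nabla_1d(x,y)\ra\le L_0$ for $z\in Y$, hence for $z\in\conv Y$. This gives the first bound with $L=L_0/\rho$. The second follows by taking $z=y$ in (D2).
\end{proof}

\section{The assumptions on the equilibrium bifunctions}

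As in~\cite{BCLSS}, each $\psi\in\{f,h\}$ satisfies, for all $x,y\in K$:
\begin{description}
\item[$(L1)$] $\psi(x,x)=0$;
\item[$(L2)$] $\psi(\cdot,y)$ is upper semicontinuous;
\item[$(L3)$] $\psi(x,\cdot)$ is convex and lower semicontinuous;
\item[$(L4)$] $\psi(x,y)+\psi(y,x)\le0$.
\end{description}
Then $S$ and $\Omega$ are closed and convex, and
\begin{equation}\label{minty}
f(x,z)\le0\quad(x\in K,\ z\in S),\qquad h(x,z)\le0\quad(x\in S,\ z\in\Omega).
\end{equation}
To allow vanishing step sizes we shall use the property
\[
(\mathcal C):\qquad x\in S,\quad z\in\Omega,\quad h(x,z)\ge0\quad\Longrightarrow\quad x\in\Omega .
\]

For comparison only, we state the geometric condition in Fitzpatrick form, as in~\cite{BMT}. Put $\mathcal F(z,q)=\sup_{x\in K}\{\la q,x\ra+f(x,z)\}$. Condition $(\mathcal H)$ asks that, for each $z\in\Omega$, there be $p\in\Nc_S(z)$ with $h(z,\cdot)\ge\la-p,\cdot-z\ra$ on $K$ and
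\[
\sum_{k\ge1}\lambda_k\varepsilon_k\big[\mathcal F(z,2p/\varepsilon_k)-\sigma_S(2p/\varepsilon_k)\big]<\infty .
\]
The version used in~\cite{BCLSS} has the conjugate of $f(z,\cdot)$ in place of $\mathcal F(z,\cdot)$. By $(L4)$ that conjugate majorizes $\mathcal F(z,\cdot)$, so the version of~\cite{BCLSS} implies this one.

\medskip
{\it Remark 3.1.} Let $f(x,y)=\la Mx+q,y-x\ra$ with $M$ skew-symmetric, and suppose that some $z\in\Omega$ lies in the relative interior of $K$, as a completely mixed equilibrium of a matrix game does. Then $f(\cdot,z)\equiv0$, and the series equals $2[\sigma_K(p)-\sigma_S(p)]\sum\lambda_k$. If $\sum\lambda_k=\infty$, then $(\mathcal H)$ fails for every $\{\varepsilon_k\}$, unless $z$ already solves the upper level problem on all of $K$.

\subsection{Faithfully monotone and polyhedral data}

The main theorem deals with bifunctions of the form
\begin{equation}\label{mixed}
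\begin{aligned}
f(x,y)&=\la G_1(x),y-x\ra+\varphi_1(y)-\varphi_1(x),\\
h(x,y)&=\la G_2(x),y-x\ra+\varphi_2(y)-\varphi_2(x),
\end{aligned}
\end{equation}
where $G_i:\R^n\to\R^n$ is continuous and monotone and $\varphi_i:\R^n\to\R$ is convex. Put
\[
A=G_1+\partial\varphi_1+\Nc_K,\qquad B=G_2+\partial\varphi_2,\qquad Z=\{(z,p):p\in\Nc_S(z),\ -p\in B(z)\}.
\]
The operators $A$ and $B$ are maximal monotone, and $B$ is bounded on bounded sets. By the subdifferential sum rule, $S=A^{-1}(0)$ and $\Omega$ is the projection of $Z$ on the first factor.

Recall that $B$ is \emph{paramonotone} if $b\in B(x)$, $b'\in B(x')$ and $\la b-b',x-x'\ra=0$ imply $b\in B(x')$ and $b'\in B(x)$. Subdifferentials of convex functions are paramonotone.

\begin{lemma}\label{elem}
\begin{description}
\item[(a)] If $T$ is maximal monotone and $(z_0,v_0),(z_1,v_1)\in\gph T$ satisfy $\la v_1-v_0,z_1-z_0\ra=0$, then the segment joining them lies in $\gph T$.
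\item[(b)] If $B$ is paramonotone, then $(\mathcal C)$ holds.
\end{description}
\end{lemma}
\begin{proof}
(a) Let $(z_s,v_s)$, $s\in[0,1]$, parametrize the segment. For $(x,v)\in\gph T$, the function $s\mapsto\la v-v_s,x-z_s\ra$ is affine and nonnegative at $0$ and $1$. Maximality gives the claim.

(b) Let $x\in S$, $(z,p)\in Z$ and $h(x,z)\ge0$. Write $-p=G_2(z)+w$ with $w\in\partial\varphi_2(z)$. We have $h(z,x)\ge\la-p,x-z\ra\ge0$ and
\[
h(x,z)+h(z,x)=-\la G_2(x)-G_2(z),x-z\ra\le0.
\]
So all these inequalities are equalities. Hence $p\in\Nc_S(x)$, $w\in\partial\varphi_2(x)$, and $b=G_2(x)+w\in B(x)$ satisfies $\la b+p,x-z\ra=0$. Paramonotonicity gives $-p\in B(x)$, so $x\in\Omega$.
\end{proof}

The next notion is an operator version of the faithful convexity of Rockafellar in~\cite{R2}.

\begin{definition}
A continuous monotone map $M:\R^n\to\R^n$ is \emph{faithfully monotone} if it is affine on the whole line through $x$ and $y$ whenever $x\ne y$ and $\la M(x)-M(y),x-y\ra=0$.
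\end{definition}

{\it Remark 3.2.} Every real-analytic monotone map of $\R^n$ is faithfully monotone. Indeed, it is affine on the segment $[x,y]$ by Lemma~\ref{elem}(a), hence on the line by the identity theorem. Every continuous strictly monotone map is faithfully monotone too. The class is stable under sums and under $M\mapsto E^{\top}M(E\,\cdot)$, for any matrix $E$. In particular, its members need not be smooth or satisfy a H\"older error bound.

\medskip
A set-valued map is \emph{polyhedral} if its graph is a finite union of convex polyhedra. A function is \emph{piecewise linear-quadratic} (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. We use three classical facts.
\begin{description}
\item[(R1)] Sums of polyhedral maps are polyhedral. If $T$ is polyhedral and has a zero, there are $\kappa,\tau>0$ such that $\dist(x,T^{-1}(0))\le\kappa\|v\|$ whenever $v\in T(x)$ and $\|v\|\le\tau$ (Robinson~\cite{Ro}).
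\item[(R2)] A proper convex PLQ function has a PLQ conjugate and a polyhedral subdifferential \cite[Theorem 11.14 and Proposition 12.30]{RW}.
\item[(R3)] A quadratic function which is bounded below on a nonempty polyhedron attains its infimum there (Frank and Wolfe~\cite{FW}).
\end{description}
Our structural hypothesis is the following.
\begin{description}
\item[(F)] The bifunctions have the form~\eqref{mixed}, $K$ is a polyhedron, each $\varphi_i$ is PLQ, and each $G_i$ is the sum of a faithfully monotone map $M_i$ and a continuous piecewise affine monotone map.
\end{description}
Under (F), we have $A=M_1+P_1$ and $B=M_2+P_2$, where $P_1$ and $P_2$ are polyhedral and monotone. The next lemma is what replaces $(\mathcal H)$. Its inequality has no error term.

\begin{lemma}\label{rigid}
Let $T=M+P$, with $M$ faithfully monotone and $P$ polyhedral and monotone. Each $(\bar z,\bar v)\in\gph T$ has a neighborhood $\mathcal U$ such that
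\begin{equation}\label{rig}
\la v-\bar v,z-\bar z\ra+\la w-\bar v,x-\bar z\ra\le0
\end{equation}
for all $(x,v)\in\mathcal U\cap\gph T$ and all $(z,w)\in\gph T$ with $\la w-\bar v,z-\bar z\ra=0$. In particular, for such $(x,v)$,
\begin{equation}\label{rig0}
\la v-\bar v,z-\bar z\ra\le0\qquad\forall z\in T^{-1}(\bar v).
\end{equation}
\end{lemma}
\begin{proof}
After translating the variable and subtracting constants from $M$ and $P$, we may assume that $\bar z=\bar v=M(0)=0$ and $0\in P(0)$. Write $v=M(x)+v'$ and $w=M(z)+w'$. The numbers $\la M(z),z\ra$ and $\la w',z\ra$ are nonnegative with sum zero, so both vanish. Therefore $M(sz)=sM(z)$ for every real $s$, and
\[
0\le\la M(x)-sM(z),x-sz\ra=\la M(x),x\ra-s\big[\la M(x),z\ra+\la M(z),x\ra\big]\qquad\forall s\in\R.
\]
So the bracket is zero.

Since $M$ is continuous, we can choose $\mathcal U$ so that $(x,v')$ avoids all the polyhedra of $\gph P$ which do not contain the origin. Then $(sx,sv')\in\gph P$ for $s\in[0,1]$, and
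\[
0\le\la sv'-w',sx-z\ra=s^2\la v',x\ra-s\big[\la v',z\ra+\la w',x\ra\big].
\]
Dividing by $s$ and letting $s\downarrow0$ shows that this bracket is nonpositive. Adding the two brackets gives~\eqref{rig}, and the choice $w=\bar v$ gives~\eqref{rig0}.
\end{proof}

When the lower level is a PLQ program, we also need the second order part of its conjugate.

\begin{lemma}\label{Q}
Assume \textnormal{(F)} and $G_1=0$. Put $F=\varphi_1+\delta_K-\min_K\varphi_1$, so that $A=\partial F$. Then $S$ is a polyhedron, and there is a function $Q\ge0$ on the closed cone $\Sigma=\operatorname{dom}\sigma_S$, continuous, PLQ and positively homogeneous of degree two, such that
\begin{equation}\label{conj}
F^*(q)=\sigma_S(q)+Q(q)\qquad\mbox{for all }q\in\Sigma\mbox{ near }0.
\end{equation}
Moreover, $F^*=+\infty$ off $\Sigma$. For $z\in S$, the function $Q_z$ equal to $Q$ on $\Nc_S(z)$ and to $+\infty$ elsewhere is convex and PLQ.
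\end{lemma}
\begin{proof}
The convex set $S=A^{-1}(0)$ is a finite union of polyhedra, hence a polyhedron. By (R2), $F^*$ is PLQ, with $F^*(0)=0$ and $\partial F^*(0)=S$. Near $0$ its domain coincides with a finite union of polyhedral cones, on each of which $F^*$ is a linear form plus a quadratic form. The linear forms give the directional derivative of $F^*$ at $0$, which is $+\infty$ off these cones. This derivative is thus lower semicontinuous, so it equals $\sigma_S$ by~\cite[Theorem 23.2]{R1}. The quadratic forms define $Q$.

From $F\le\delta_S$ we get $F^*\ge\sigma_S$. So $Q\ge0$, and $F^*=+\infty$ off $\Sigma$. Finally, $\Nc_S(z)$ is a polyhedral cone, and near $0$ the function $Q_z$ coincides with the convex function $F^*-\la z,\cdot\ra+\delta_{\Nc_S(z)}$. By homogeneity it is convex everywhere.
\end{proof}

\section{The regularized problem and its traps}

From now on, $\{\lambda_k\}$ and $\{\varepsilon_k\}$ are positive, $\varepsilon_k\to\infty$, and one of the following holds:
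\begin{description}
\item[(P1)] $\inf\lambda_k>0$;
\item[(P2)] $\sum\lambda_k=\infty$, $\inf\lambda_k\varepsilon_k>0$, and $(\mathcal C)$ is satisfied.
\end{description}
Case (P1) is that of~\cite{BCLSS}. Put $\mu_k=\min\{1,\lambda_k\}$. In both cases $\sum\mu_k=\infty$ and $\inf\mu_k\varepsilon_k>0$.

It is convenient to allow shortened steps. A \emph{step at time $k$} is a triple $(x,x^+,t)$ with $x,x^+\in K$, $t\in[\mu_k,\lambda_k]$ and
\begin{equation}\label{step}
\varepsilon_kf(x^+,y)+h(x^+,y)+t^{-1}\la\nabla_1d(x^+,x),y-x^+\ra\ge0\qquad\forall y\in K.
\end{equation}
It is a step \emph{in} $C$ if $x,x^+\in C$. A \emph{run} is a finite or infinite sequence $y^m,y^{m+1},\dots$ in which $y^k$ and $y^{k+1}$ are joined by a step at time $k$. A run is \emph{full} if it is infinite and $t=\lambda_k$ at each time $k$. By (D2), every step satisfies
\begin{equation}\label{basic}
\gamma D(x^+,x)\le D(y,x)-D(y,x^+)+t\varepsilon_kf(x^+,y)+t\,h(x^+,y)\qquad\forall y\in K.
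\end{equation}

A \emph{limiting family} is a sequence of steps $(x_j,x_j^+,t_j)$ at times $k_j\to\infty$ such that $x_j\to\bar x$, $x_j^+\to\bar x^+$ and $t_j\to\bar t\in[0,\infty]$. For such a family we write
\[
e_j=\varepsilon_{k_j},\qquad \Delta_j(y)=D(y,x_j)-D(y,x_j^+).
\]

\begin{lemma}\label{limit}
Suppose that a limiting family satisfies $\limsup\Delta_j(z)\le0$ for some $z\in\Omega$. Then:
\begin{description}
\item[(a)] $\bar x^+\in S$, and either $\bar t=\infty$ or $\bar x=\bar x^+$;
\item[(b)] $\bar x^+\in\Omega$ if $\bar t>0$, and also if $\limsup\Delta_j(z)/\min\{1,t_j\}\le0$.
\end{description}
\end{lemma}
\begin{proof}
Fix $y\in K$. By (D1), $\Delta_j(y)$ converges, and its limit is $0$ if $\bar x=\bar x^+$. By $(L2)$, $h(x_j^+,y)$ is bounded above. From~\eqref{basic},
\[
f(x_j^+,y)\ge-\frac{\Delta_j(y)}{t_je_j}-\frac{h(x_j^+,y)}{e_j}.
\]
Since $\inf t_je_j>0$, it follows from $(L2)$ that $\bar x^+\in S$ whenever $\bar t>0$ or $\bar x=\bar x^+$.

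Suppose that $\bar t<\infty$. Then $\limsup t_jh(x_j^+,z)\le0$. This is clear if $\bar t=0$; if $\bar t>0$, it follows from $\bar x^+\in S$, \eqref{minty} and $(L2)$. Now~\eqref{basic} with $y=z$, together with~\eqref{minty}, gives $D(x_j^+,x_j)\to0$. So $\bar x=\bar x^+$, and (a) is proved.

For $y\in S$, \eqref{basic} and~\eqref{minty} give $h(x_j^+,y)\ge-\Delta_j(y)/t_j$. If $\bar t>0$, the right side tends to $0$ by (a), so $\bar x^+\in\Omega$. If $\bar t=0$, then (P1) fails, so $(\mathcal C)$ holds. Under the second hypothesis of (b), the choice $y=z$ gives $h(\bar x^+,z)\ge0$, and again $\bar x^+\in\Omega$.
\end{proof}

\begin{definition}
A nonempty closed set $\Gamma\subset K$ is a \emph{trap} if:
\begin{description}
\item[(T1)] $\dist(x^k,\Gamma)\to0$ for every bounded full run $\{x^k\}$;
\item[(T2)] given a compact $C\subset K$, $c\in\Gamma\cap C$ and $\eta>0$, every run in $C$ which starts from $c$ at a sufficiently large time stays within distance $\eta$ of $\Gamma$.
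\end{description}
\end{definition}

The following criterion adapts the Lyapunov argument used for minimization in~\cite{C,So}.

\begin{lemma}\label{trap}
Let $\Gamma\subset K$ be nonempty and closed, and let $\nu(t,\varepsilon)\in(0,1]$ satisfy $\sum\nu(\lambda_k,\varepsilon_k)=\infty$. Suppose that $\bar x^+\in\Gamma$ for every limiting family such that $\limsup\Delta_j(z)/\nu(t_j,e_j)\le0$ for some $z\in\Gamma$. Then $\Gamma$ is a trap.
\end{lemma}
\begin{proof}
Fix $\eta>0$ and a compact $C\subset K$ which meets $\Gamma$, and take $\tau$ from Lemma~\ref{dist}(a). By (D1) and compactness, there are $z_1,\dots,z_N\in\Gamma\cap C$ such that, with $W=\min_iD(z_i,\cdot)$, the relatively open set $U=\{x\in C:W(x)<\tau\}$ contains $\Gamma\cap C$. Points of $U$ are within $\eta$ of $\Gamma$.

We claim that there are $\kappa>0$ and $m_0$ such that each step in $C$ at a time $k\ge m_0$, with $x^+\notin U$, satisfies
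\[
D(z_i,x^+)\le D(z_i,x)-\kappa\,\nu(t,\varepsilon_k),\qquad i=1,\dots,N.
\]
Otherwise we could extract a limiting family with $\bar x^+\in C\setminus U$ and $\Delta_j(z_i)<\nu(t_j,e_j)/j$ for a fixed $i$. This contradicts the hypothesis.

Such steps therefore decrease $W$ by at least $\kappa\nu(t,\varepsilon_k)$. Hence no step in $C$ leaves $U$ at a time $k\ge m_0$, which gives (T2). Since $W\ge0$ and $\sum\nu(\lambda_k,\varepsilon_k)=\infty$, a full run in $C$ enters $U$ after time $m_0$, and then stays there. This gives (T1).
\end{proof}

\begin{corollary}\label{omegatrap}
The solution set $\Omega$ is a trap.
\end{corollary}
\begin{proof}
Combine Lemmas~\ref{limit}(b) and~\ref{trap}, with $\nu(t,\varepsilon)=\min\{1,t\}$.
\end{proof}

\begin{lemma}\label{bdd}
Let $d$ be Euclidean. Suppose that there are $c\in K$ and $\rho>0$ with this property: for each compact $C\subset K$ containing $c$, there is $m$ such that all runs in $C$ starting from $c$ at time $m$ stay in $\Ball(c,\rho)$. Then every full run is bounded.
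\end{lemma}
\begin{proof}
Here~\eqref{step} has a unique solution $x^+=J_{k,t}x$, and $J_{k,t}$ is nonexpansive; see Combettes and Hirstoaga in~\cite{CH}. Adding the inequalities~\eqref{step} for two step sizes $s,t$ and using $(L4)$, we get
\[
\|J_{k,t}x-J_{k,s}x\|\le|1-t/s|\,\|J_{k,s}x-x\|.
\]
So $J_{k,t}x$ is continuous in $t$.

Fix $z\in S$. By $(L3)$, $h(z,\cdot)$ has an affine minorant, so $h(u,z)\le-h(z,u)\le\beta(1+\|u-z\|)$ on $K$ for some $\beta>0$. For $u=J_{k,\mu_k}x$, \eqref{step} and~\eqref{minty} then give
\[
\la u-x,u-z\ra\le\beta(1+\|u-z\|).
\]
Hence there is $\rho'\ge\rho$, independent of $k$, such that $J_{k,\mu_k}$ maps $K\cap\Ball(c,\rho)$ into $\Ball(c,\rho')$.

Take $C=K\cap\Ball(c,\rho'+1)$ and the corresponding $m$, and let $\{y^k\}$ be the full run with $y^m=c$. Suppose that $y^{k+1}$ is its first point outside $C$. Then $y^k\in\Ball(c,\rho)$, and by continuity $\|J_{k,t}y^k-c\|=\rho'+1$ for some $t\in[\mu_k,\lambda_k]$. The run $y^m,\dots,y^k,J_{k,t}y^k$ lies in $C$ and leaves $\Ball(c,\rho)$, a contradiction. So $\{y^k\}$ is bounded. For any other full run $\{x^k\}$, the distance $\|x^k-y^k\|$ is nonincreasing.
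\end{proof}

\section{The proximal method for bilevel equilibrium problems with arbitrary penalty parameters}

\subsection{The algorithm for general bifunctions and distances}

\begin{alg}\label{alg}$\ $\\
{\sc Initialization.} Pick $x^0\in K$.\\
{\sc Iterative step.} For $k\ge0$, let $x^{k+1}\in K$ be a solution of~\eqref{iter}.
\end{alg}

The sequences it generates are the full runs starting at time $0$. They exist under the hypotheses of~\cite[Theorem 4.1]{BCLSS}, when $d$ is Euclidean, and, by Ky Fan's inequality, when $K$ is compact. Our results apply to any such sequence.

We weaken $(\mathcal H)$ by testing only approximate equilibria of the penalized problem. For $z\in\Omega$ and $R>0$, let
\begin{align*}
E_k(R)&=\{x\in K\cap R\Ball:\ \varepsilon_kf(x,y)+h(x,y)\ge-R\mu_k^{-1}\|y-x\|\ \ \forall y\in K\},\\
\omega_k(z,R)&=\sup\big(\{0\}\cup\{\varepsilon_kf(x,z)+h(x,z):x\in E_k(R)\}\big).
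\end{align*}
By~\eqref{minty} and $(L2)$, $\omega_k(z,R)$ is finite. It is nondecreasing in $R$. Consider the hypothesis
\[
(\mathcal H'):\qquad\sum_k\lambda_k\omega_k(z,R)<\infty\quad\mbox{for all $R>0$ and all $z$ in a dense subset $\Omega_0$ of $\Omega$.}
\]
Item (b) below is in the spirit of the perturbed proximal method of Tossings in~\cite{T}, where the approximating operators must converge fast enough.

\begin{proposition}\label{Hprime}
\begin{description}
\item[(a)] $(\mathcal H)$ implies $(\mathcal H')$ and the boundedness of $\{x^k\}$.
\item[(b)] For any $f$, $h$ and $\{\lambda_k\}$, there are numbers $\bar\varepsilon_k$ such that $(\mathcal H')$ holds whenever $\varepsilon_k\ge\bar\varepsilon_k$ for all $k$.
\item[(c)] Assume~\eqref{mixed} and \textnormal{(P1)}, and let $\alpha>0$. Suppose that for each $R$ there are $\kappa,\tau>0$ such that $\dist(x,S)\le\kappa\|a\|^\alpha$ whenever $\|x\|\le R$, $a\in A(x)$ and $\|a\|\le\tau$. Then $\sum\lambda_k\varepsilon_k^{-\alpha}<\infty$ implies $(\mathcal H')$.
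\end{description}
\end{proposition}
\begin{proof}
(a) Take $z$ and $p$ as in $(\mathcal H)$. For every $x\in K$, \eqref{minty} and $(L4)$ give
\[
\varepsilon_kf(x,z)+h(x,z)\le\frac{\varepsilon_k}2f(x,z)+\la p,x-z\ra\le\frac{\varepsilon_k}2\big[\mathcal F(z,2p/\varepsilon_k)-\sigma_S(2p/\varepsilon_k)\big].
\]
The right side is nonnegative (take $x=z$), so $(\mathcal H')$ follows. By~\eqref{basic}, $D(z,x^k)$ is bounded, and it remains to see that $D(z,\cdot)$ has bounded sublevel sets. This is axiom H3 of~\cite{BCLSS}, \emph{which we include among the requirements on $D$ whenever $(\mathcal H)$ is invoked}. It is used nowhere else.

(b) Fix $k$, $z$ and $R$, and regard $\varepsilon_k$ as a variable. Let $x_j$ belong to $E_k(R)$ for values $e_j\to\infty$ of this variable, with $x_j\to\bar x$. Dividing the defining inequality by $e_j$ and using $(L2)$, we get $\bar x\in S$. Then~\eqref{minty} gives
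\[
\limsup\,[e_jf(x_j,z)+h(x_j,z)]\le h(\bar x,z)\le0.
\]
By compactness, $\omega_k(z,R)\to0$ as $\varepsilon_k\to\infty$. Take a dense sequence $\{z_i\}$ in $\Omega$, and choose $\bar\varepsilon_k$ such that $\lambda_k\omega_k(z_i,k+1)\le2^{-k}$ for $i\le k$ and $\varepsilon_k\ge\bar\varepsilon_k$.

(c) A point $x\in E_k(R)$ minimizes $\varepsilon_kf(x,\cdot)+h(x,\cdot)+R\mu_k^{-1}\|\cdot-x\|$ on $K$. So $\|\varepsilon_ka+b\|\le R/\mu_k$ for some $a\in A(x)$ and $b\in B(x)$. Hence $\|a\|=O(1/\varepsilon_k)$, uniformly in $x$. For $(z,p)\in Z$,
\[
\varepsilon_kf(x,z)+h(x,z)\le-h(z,x)\le\la p,x-z\ra\le\|p\|\dist(x,S)=O(\varepsilon_k^{-\alpha}).\qedhere
\]
\end{proof}

\begin{theorem}\label{general}
Assume $(L1)$--$(L4)$, $\varepsilon_k\to\infty$, and \textnormal{(P1)} or \textnormal{(P2)}. Let $\{x^k\}$ be generated by \emph{Algorithm~\ref{alg}}.
\begin{description}
\item[(i)] If $\{x^k\}$ is bounded, then $\dist(x^k,\Omega)\to0$. In particular, it converges if~\eqref{BEP} has a unique solution.
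\item[(ii)] If $\{x^k\}$ is bounded and $(\mathcal H')$ holds, then it converges to a solution of~\eqref{BEP}.
\item[(iii)] If $d$ is Euclidean, and either $\Omega$ is bounded or $(\mathcal H')$ holds, then $\{x^k\}$ is bounded.
\end{description}
\end{theorem}
\begin{proof}
Item (i) is contained in Corollary~\ref{omegatrap}. Let $C\subset K$ be compact. By Lemma~\ref{dist}(b) and~\eqref{step}, there is $R$ such that every step in $C$ at time $k$ ends in $E_k(R)$. For such a step, \eqref{basic} gives
\begin{equation}\label{fejer}
D(z,x^+)\le D(z,x)+\lambda_k\omega_k(z,R),\qquad z\in\Omega.
\end{equation}
Under the hypotheses of (ii), it follows that $D(z,x^k)$ converges for each $z\in\Omega_0$. Let $\bar x$ and $\bar x'$ be cluster points, which lie in $\Omega$ by (i). Then $D(z,\bar x')=D(z,\bar x)$ for $z\in\Omega_0$. As $z\to\bar x$ in $\Omega_0$, the right side tends to $0$ by Lemma~\ref{dist}(b). So $\bar x'=\bar x$ by (D3).

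For (iii), we check the hypothesis of Lemma~\ref{bdd}. If $\Omega$ is bounded, use (T2) with $c\in\Omega$ and $\rho=1+\operatorname{diam}\Omega$. Under $(\mathcal H')$, take $c\in\Omega_0$ and $\rho=1$, and sum~\eqref{fejer} from a time $m$ such that $\sum_{k\ge m}\lambda_k\omega_k(c,R)\le\frac12$.
\end{proof}

{\it Remark 5.1.} Item (ii) and Proposition~\ref{Hprime}(a) recover~\cite[Theorem 5.2]{BCLSS}. By (R1), Proposition~\ref{Hprime}(c) applies with $\alpha=1$ to every polyhedral $A$, including the matrix games of Remark~3.1. The proofs of (i) and (ii) use monotonicity only through~\eqref{minty}, so they are valid for pseudomonotone bifunctions.

\subsection{Convergence to a bilevel equilibrium without summability}

In this subsection we assume that (F) holds, that $d$ is a Bregman distance, and that we are in one of two cases:
\begin{description}
\item[Case I.] $B$ is paramonotone, $\sum\lambda_k=\infty$ and $\inf\lambda_k\varepsilon_k>0$.
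\item[Case II.] $G_1=0$ and $\inf\lambda_k>0$.
\end{description}
Case I implies (P2) by Lemma~\ref{elem}(b), and Case II implies (P1). By the sum rule, every step satisfies
\begin{equation}\label{incl}
g:=\frac{\nabla\phi(x)-\nabla\phi(x^+)}t=\varepsilon_ka+b\qquad\mbox{for some }a\in A(x^+),\ b\in B(x^+).
\end{equation}
For a limiting family we denote these vectors by $g_j,a_j,b_j$, and put $p_j=e_ja_j$.

\begin{lemma}\label{mult}
A limiting family as in Lemma~\ref{limit} has a subfamily along which $a_j\to0$ and $b_j\to\bar b\in B(\bar x^+)$. Under \textnormal{(P1)}, we also have $p_j\to\bar p:=-\bar b$ and $(\bar x^+,\bar p)\in Z$.
\end{lemma}
\begin{proof}
The operator $B$ is locally bounded with closed graph, which gives $\bar b$. By Lemma~\ref{limit}(a),
\[
\min\{1,t_j\}\,g_j=\frac{\nabla\phi(x_j)-\nabla\phi(x_j^+)}{\max\{1,t_j\}}\to0.
\]
Since $\inf\min\{1,t_j\}e_j>0$, we get $a_j=(g_j-b_j)/e_j\to0$. Under (P1) we get $g_j\to0$, so $p_j\to-\bar b$. Monotonicity of $A$ gives $\la p_j,y-x_j^+\ra\le0$ for $y\in S$, and hence $\bar p\in\Nc_S(\bar x^+)$.
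\end{proof}

In Case II the multiplier $p$ may vary from one solution to another, and slow penalization selects among them. With $Q$ as in Lemma~\ref{Q}, put
\[
Q_{\min}=\inf\{Q(p):(z,p)\in Z\},\qquad\Omega^*=\{z:(z,p)\in Z\mbox{ for some $p$ with }Q(p)=Q_{\min}\}.
\]

\begin{lemma}\label{star}
In Case II, the set $\Omega^*$ is nonempty, closed and convex. If $\sum\lambda_k/\varepsilon_k=\infty$, it is a trap.
\end{lemma}
\begin{proof}
Let $(z,p),(z',p')\in Z$. The numbers $\la p,z-z'\ra$ and $\la p',z'-z\ra$ are nonnegative, and their sum is nonpositive because $B$ is monotone. Hence
\begin{equation}\label{cross}
\la p,z-z'\ra=\la p',z-z'\ra=0,\qquad p'\in\Nc_S(z).
\end{equation}
By Lemma~\ref{elem}(a), applied to $B$ and $\Nc_S$, the set $Z$ is convex. Since $B=M_2+P_2$ with both terms monotone, \eqref{cross} also gives $\la M_2(z)-M_2(z'),z-z'\ra=0$. So $M_2$ is affine on each line through two points of $\Omega$. It is thus affine on the convex set $\Omega$ and, by using lines through a relative interior point, on $\aff\Omega$. Consequently
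\[
Z=\{(z,p):z\in\aff\Omega,\ p\in\Nc_S(z),\ -p-M_2(z)\in P_2(z)\}
\]
is a finite union of polyhedra. As $Q\ge0$ is PLQ, $Q_{\min}$ is attained by (R3). By~\eqref{cross} and Lemma~\ref{Q}, the function $(z,p)\mapsto Q(p)$ is convex on $Z$, so $\Omega^*$ is convex. It is closed because $Z$ is closed, $Q$ is continuous and $B$ is locally bounded.

We apply Lemma~\ref{trap} with $\nu(t,\varepsilon)=\min\{1,t/\varepsilon\}$. Let $(z,p)\in Z$ with $Q(p)=Q_{\min}$, and take a limiting family with $\limsup\Delta_j(z)/\nu(t_j,e_j)\le0$. Pass to the subfamily of Lemma~\ref{mult}. Since $x_j^+\in\partial F^*(p_j/e_j)$, \eqref{conj} gives, for large $j$,
\[
\la p_j-p,x_j^+\ra\ge\sigma_S(p_j)-\sigma_S(p)+\frac{Q(p_j)-Q(p)}{e_j}\ge\la p_j-p,z\ra+\frac{Q(p_j)-Q_{\min}}{e_j}.
\]
Monotonicity of $B$ gives $\la b_j+p,x_j^+-z\ra\ge0$. Adding these inequalities and using (D2), we obtain
\[
\Delta_j(z)\ge t_j\la g_j,x_j^+-z\ra\ge\frac{t_j}{e_j}\big(Q(p_j)-Q_{\min}\big).
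\]
Since $Q(p_j)\to Q(\bar p)$, the hypothesis on the family excludes $Q(\bar p)>Q_{\min}$. So $\bar x^+\in\Omega^*$.
\end{proof}

Put $\Gamma=\Omega$ when working in Case I, and $\Gamma=\Omega^*$ when working in Case II.

\begin{lemma}\label{normal}
A limiting family with $\bar x,\bar x^+\in\Gamma$ has a subfamily such that, for each $z\in\Gamma$,
\[
\la g_j,z-\bar x^+\ra\le0\qquad\mbox{for all large }j.
\]
\end{lemma}
\begin{proof}
Since $\Delta_j(\bar x)\le D(\bar x,x_j)\to0$, we may pass to the subfamily of Lemma~\ref{mult}. Write $\bar z=\bar x^+$. By~\eqref{rig0}, applied to $A$ at $(\bar z,0)$,
\begin{equation}\label{anormal}
a_j\in\Nc_S(\bar z)\qquad\mbox{for large }j.
\end{equation}
By~\eqref{incl}, it remains to prove that $\la b_j,z-\bar z\ra\le0$ for large $j$.

\emph{Case I.} Take $(z,p)\in Z$. Monotonicity of $B$ gives $\la\bar b,z-\bar z\ra\le\la p,\bar z-z\ra\le0$. If the first term is negative, we conclude from $b_j\to\bar b$. Otherwise both terms vanish, and paramonotonicity gives $\bar b\in B(z)$. Then~\eqref{rig0}, applied to $B$ at $(\bar z,\bar b)$, yields $\la b_j,z-\bar z\ra=\la b_j-\bar b,z-\bar z\ra\le0$ for large $j$.

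\emph{Case II.} Put $N=\Nc_S(\bar z)$ and $\xi_j=e_j(x_j^+-\bar z)$. The vector $x_j^+-\bar z$ is a subgradient of $F^*-\la\bar z,\cdot\ra$ at $a_j$. Near $0$ this function is at most $Q_{\bar z}$, and by~\eqref{anormal} the two agree at $a_j$ for large $j$. As $Q_{\bar z}$ is convex, $x_j^+-\bar z\in\partial Q_{\bar z}(a_j)$. By homogeneity, $\xi_j\in\partial Q_{\bar z}(p_j)$.

The function $Q$ is convex and Lipschitz on $N\cap\Ball(\bar p,1)$, so this restriction has a convex Lipschitz extension $\hat Q$ to $\R^n$. Near $\bar p$ we have $Q_{\bar z}=\hat Q+\delta_N$. Thus, for large $j$,
\[
\xi_j=\xi_j'+\zeta_j,\qquad\xi_j'\in\partial\hat Q(p_j)\subset\partial Q_{\bar z}(p_j),\qquad\zeta_j\in\Nc_N(p_j)\subset\Nc_N(\bar p).
\]
The last inclusion holds because $N$ is a polyhedron and $p_j\to\bar p$. The $\xi_j'$ are bounded, so along a further subfamily $\xi_j'\to\bar\xi\in\partial Q_{\bar z}(\bar p)$.

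Now let $z\in\Omega^*$, and take $(z,p)\in Z$ with $Q(p)=Q_{\min}$. By~\eqref{cross}, $p\in N$ and $\la p,z-\bar z\ra=\la\bar p,z-\bar z\ra=0$. Inequality~\eqref{rig} for $B$ at $(\bar z,-\bar p)$, with $w=-p$, gives for large $j$
\[
e_j\la b_j,z-\bar z\ra\le\la\xi_j,p-\bar p\ra\le\la\xi_j',p-\bar p\ra.
\]
Moreover, $\la\bar\xi,p-\bar p\ra\le Q(p)-Q(\bar p)\le0$. If $\la\bar\xi,p-\bar p\ra<0$, we conclude from $\xi_j'\to\bar\xi$. Otherwise both terms vanish, so $\bar\xi\in\partial Q_{\bar z}(p)$. By (R2), we can apply~\eqref{rig0} to $\partial Q_{\bar z}$ at $(\bar p,\bar\xi)$. It gives $\la\xi_j',p-\bar p\ra=\la\xi_j'-\bar\xi,p-\bar p\ra\le0$ for large $j$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume that \textnormal{(F)} holds, that~\eqref{BEP} has a solution, and that $d$ is a Bregman distance. Let $\{\varepsilon_k\}$ be any positive sequence tending to $\infty$. Suppose that either
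\begin{description}
\item[(I)] $B$ is paramonotone, $\sum\lambda_k=\infty$ and $\inf\lambda_k\varepsilon_k>0$; or
\item[(II)] $G_1=0$ and $\inf\lambda_k>0$.
\end{description}
Then every bounded sequence generated by \emph{Algorithm~\ref{alg}} converges to a solution of~\eqref{BEP}. If $d$ is Euclidean, or $K$ is bounded, every generated sequence is bounded and hence convergent. In case \textnormal{(II)}, the limit belongs to $\Omega^*$ whenever $\sum\lambda_k/\varepsilon_k=\infty$.
\end{theorem}
\begin{proof}
In Case II the operator $A$ is polyhedral. If moreover $\sum\lambda_k/\varepsilon_k<\infty$, the result follows from (R1), Proposition~\ref{Hprime}(c) and Theorem~\ref{general}. In the remaining cases $\Gamma$ is a convex trap, by Corollary~\ref{omegatrap} or Lemma~\ref{star}.

Let $c$ be a relative interior point of $\Gamma$. Write $\aff\Gamma=c+V$, and let $\pi$ be the orthogonal projector onto the subspace $V$. Choose $r>0$ and a finite set $Y\subset\Gamma$ such that $c+2r(\Ball\cap V)\subset\conv Y$. Fix a compact set $C\subset K$ containing $c$.

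\emph{Step 1: projection onto $\aff\Gamma$.} Choose $\rho>0$ with $C'=C+\rho\Ball\subset\inte X$. For $x\in C$, let $u(x)$ be a minimizer of $D(\cdot,x)$ on $C'\cap(c+V)$. Note that $u(c)=c$. If $\dist(x,\Gamma)\le\rho$, the point of $\Gamma$ nearest to $x$ is admissible in this minimization. By Lemma~\ref{dist} on $C'$, it follows that $\|u(x)-x\|\to0$ as $\dist(x,\Gamma)\to0$, uniformly in $x\in C$. So, for $x\in C$ close enough to $\Gamma$, the point $u(x)$ is interior to $C'$, and the optimality condition gives
\begin{equation}\label{proj}
\pi\nabla\phi(u(x))=\pi\nabla\phi(x).
\end{equation}

\emph{Step 2: an exact descent inequality.} We claim that there are $\eta>0$ and $m_0$ such that every step in $C$ at a time $k\ge m_0$, with both endpoints within $\eta$ of $\Gamma$, satisfies
\begin{equation}\label{cone}
\la g,u(x^+)-c\ra\ge r\|\pi g\|.
\end{equation}
If not, there is a limiting family with $\bar x,\bar x^+\in\Gamma$, all of whose steps violate~\eqref{cone}. Pass to the subfamily of Lemma~\ref{normal}. For large $j$, we have $\la g_j,z-\bar x^+\ra\le0$ for all $z$ in the finite set $Y$, hence for all $z\in c+2r(\Ball\cap V)$. Maximizing over these $z$, we get
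\[
\la g_j,\bar x^+-c\ra\ge2r\|\pi g_j\|.
\]
The vector $u(x_j^+)-\bar x^+$ lies in $V$ and tends to $0$. So~\eqref{cone} holds for large $j$, a contradiction.

Decrease $\eta$ so that $\eta\le\min\{1,\rho\}$ and~\eqref{proj} holds at the points of $C$ within $\eta$ of $\Gamma$. For a step as in the claim, put $u=u(x)$ and $u^+=u(x^+)$. From (D2), \eqref{proj}, $u^+-c\in V$ and~\eqref{cone}, we obtain
\begin{equation}\label{descent}
\begin{aligned}
D(c,u)-D(c,u^+)&\ge\la\nabla\phi(u)-\nabla\phi(u^+),u^+-c\ra\\
&=t\la g,u^+-c\ra\ \ge\ r\|\pi\nabla\phi(x)-\pi\nabla\phi(x^+)\|.
\end{aligned}
\end{equation}

\emph{Step 3: convergence.} Let $\{x^k\}$ be bounded, and take $C$ containing it. By (T1), inequality~\eqref{descent} applies to all its steps from some time on. Summing gives
\[
\sum_k\|\pi\nabla\phi(x^{k+1})-\pi\nabla\phi(x^k)\|<\infty,
\]
so $\pi\nabla\phi(x^k)$ converges. Any two cluster points $\bar x,\bar x'$ lie in $\Gamma$. Thus $\bar x-\bar x'\in V$, and $\la\nabla\phi(\bar x)-\nabla\phi(\bar x'),\bar x-\bar x'\ra=0$. Strict convexity of $\phi$ gives $\bar x=\bar x'$.

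\emph{Step 4: boundedness in the Euclidean case.} By (T2), a run $\{y^k\}$ in $C$ which starts from $c$ late enough stays within $\eta$ of $\Gamma$. Since $D(c,u(c))=0$, inequality~\eqref{descent} forces $u(y^k)=c$ along the whole run. Hence
\[
\|y^k-c\|=\|y^k-u(y^k)\|\le\dist(y^k,\Gamma)\le1.
\]
As $C$ was arbitrary, Lemma~\ref{bdd} applies.
\end{proof}

\begin{corollary}\label{select}
Let $S$ be the solution set of the variational inequality of a real-analytic, or continuous piecewise affine, monotone map of $\R^n$ on a polyhedron. Let $h(x,y)=H(y)-H(x)$, where $H:\R^n\to\R$ is the sum of a real-analytic convex function and a convex PLQ function, and suppose that $H$ attains its minimum on $S$. If $d$ is Euclidean, $\varepsilon_k\to\infty$, $\sum\lambda_k=\infty$ and $\inf\lambda_k\varepsilon_k>0$, then $\{x^k\}$ converges to a minimizer of $H$ on $S$.
\end{corollary}
\begin{proof}
Hypothesis (F) holds by Remark~3.2, and $B=\partial H$ is paramonotone.
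\end{proof}

{\it Remark 5.2.}
\begin{itemize}
\item[(a)] The choice $\varepsilon_k=1/\lambda_k$ turns~\eqref{iter} into a proximal step for $f+\lambda_kh$, as in~\cite{C,M}. Corollary~\ref{select} then needs only $\lambda_k\to0$ and $\sum\lambda_k=\infty$. For $\lambda_k=(k+1)^{-s}$, it covers all $s\in(0,1]$. For a least squares lower level with a nonzero multiplier, $(\mathcal H)$ requires $s>1/2$.
\item[(b)] Let $K=\R^n$, $G_1=0$ and $\varphi_1=\frac12\dist(\cdot,S)^2$, with $S$ a polyhedron. Then $Q(p)=\frac12\|p\|^2$. So in Case II, when the usual condition $\sum\lambda_k/\varepsilon_k<\infty$ fails, the method converges to a solution which has a multiplier of least norm.
\end{itemize}

\subsection{The role of the structural hypotheses}

In the following examples $d$ is Euclidean and $\lambda_k=1$.

\medskip
{\it Example 5.1 (\textnormal{(F)} alone is not enough).} Let $K=\mathbb C^2\cong\R^4$, $\varphi_1=\varphi_2=0$, $G_1(u,y)=(0,iy)$ and $G_2(u,y)=(y,-u)$. Both maps are linear and skew, so (F) holds, and $\Omega=S=\{y=0\}$. The iteration is
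\[
u^{k+1}+y^{k+1}=u^k,\qquad(1+i\varepsilon_k)y^{k+1}-u^{k+1}=y^k.
\]
Start from $(1,0)$ and put $u^{-1}=1$. Adding the two equations gives $(2+i\varepsilon_k)y^{k+1}=u^{k-1}$. So the ratios $r_k=u^{k+1}/u^k$ satisfy
\[
r_{-1}=1,\qquad r_k=1-\frac1{(2+i\varepsilon_k)r_{k-1}}.
\]
Suppose that $\varepsilon_k\ge4$ and $\sum\varepsilon_k^{-2}<\infty$. By induction, $|r_k-1|\le2/\varepsilon_k\le1/2$, so the ratios are well defined. For $k\ge1$ it follows that $\log r_k=i/\varepsilon_k+O(\varepsilon_k^{-2}+\varepsilon_{k-1}^{-2})$. Hence $u^k\exp(-i\sum_{j<k}1/\varepsilon_j)$ has a nonzero limit, and $y^k\to0$.

Thus the sequence is bounded, and it converges if and only if $\sum1/\varepsilon_k<\infty$. For $\varepsilon_k=k+4$, its cluster points fill a circle in $\Omega$. So the alternative between paramonotonicity of $B$ and $G_1=0$ cannot be deleted from Theorem~\ref{main}, and $(\mathcal H')$ cannot be deleted from Theorem~\ref{general}(ii). For these parameters the condition of Proposition~\ref{Hprime}(c), with $\alpha=1$, is necessary and sufficient, while $(\mathcal H)$ never holds, by Remark~3.1.

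\medskip
{\it Example 5.2 (analyticity near $K$ is not enough).} Let $K=\{(u,y)\in\R^2:u\ge1\}$, $G_1=G_2=0$, $\varphi_1=\sqrt{u^2+y^2}-u$ and $\varphi_2=-y$. Then $\Omega=S=[1,\infty)\times\{0\}$. If $\vartheta_k$ is the polar angle of $(u^{k+1},y^{k+1})$, the optimality conditions give
\[
y^{k+1}-y^k=1-\varepsilon_k\sin\vartheta_k,\qquad u^{k+1}-u^k\ge\varepsilon_k(1-\cos\vartheta_k)\ge\tfrac12\varepsilon_k\sin^2\vartheta_k.
\]
If the sequence converges, then $\varepsilon_k\sin\vartheta_k\to1$, so $u^{k+1}-u^k\ge1/(4\varepsilon_k)$ for large $k$. Hence it does not converge when $\sum1/\varepsilon_k=\infty$.

\medskip
{\it Example 5.3 (polyhedrality of $K$ cannot be dropped).} Take
\[
K=\{(u,y,s):u\ge1,\ s\ge\sqrt{u^2+y^2}-u\},
\]
$G_1=G_2=0$, and the linear functions $\varphi_1=s$ and $\varphi_2=-y$. Then $\Omega=[1,\infty)\times\{(0,0)\}$. The relations of Example~5.2 hold with $\varepsilon_k$ replaced by the multiplier $\varepsilon_k+s^{k+1}-s^k$ of the curved constraint. Along a convergent sequence this multiplier is $\varepsilon_k+o(1)$, so convergence again forces $\sum1/\varepsilon_k<\infty$.

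\medskip
We do not know whether Theorem~\ref{main} extends to proximal distances which are not of Bregman type.

\subsection{Consequences for hierarchical organizations}

In the language of Section~2.1, the results read as follows.
\begin{itemize}
\item[a)] If allocations remain bounded, any weight of the leader which tends to infinity brings the organization close to the set of hierarchical equilibria. Delays and temporary reversals in bargaining do not prevent this.
\item[b)] Being close to that set is weaker than forming a routine, since tasks may circulate forever among equilibria, as in Example~5.1. A fast enough increase of the leader's weight always rules this out. For the payoffs and constraints of Theorem~\ref{main}, a routine forms at any pace of bargaining.
\end{itemize}

\end{document}
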